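# Blind Reconstruction of Multi-Band Signals from Random Samples at the Landau Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Random sampling acquires a multi-band signal below the Nyquist rate without an analog filter. Zandieh, Zareian, Azghani and Marvasti argued that adaptive thresholding recovers such a signal, with unknown band positions, at $1+\alpha^2$ times the Landau rate, where $\alpha$ is a confidence parameter. We show that every oversampling ratio greater than one suffices, and that no ratio less than one does. The method thresholds a weighted periodogram of the residual. Its cost is polynomial in the number of samples and the number of bands, and linear in the Nyquist rate. It applies to every bounded multi-band signal, and its error decays exponentially with the observation time. Outside a small fraction of the time axis, its noise gain is quasi-polynomial in the number of bands and in the logarithm of the problem size.

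## I. Introduction

Stable sampling of the signals with spectrum in a set $S$ requires an average rate of at least $|S|$, the Landau rate [2]. The sampling rate $\lambda$ divided by $|S|$ is the oversampling ratio. We ask how small this ratio can be when $S$ is unknown, the sampling times are purely random, and the recovery must be efficient.

Theorem 4 of [1] asserts that the Iterative Method with Adaptive Thresholding (IMAT) succeeds above the ratio $1+\alpha^2$. This is $7.25$ for the value $\alpha=2.5$ used there, and it grows with the required confidence. The argument applies a noise formula for a fixed signal to residuals that depend on the sampling times. We do not rely on it.

Lower ratios are known for specially designed measurements. Periodic multicoset patterns approach the Landau rate for signals that satisfy a full-rank condition [3], [4]. A single pattern that serves all signals simultaneously needs twice that rate [5], [6], and a recent analog front end attains this bound [7]. Spatially coupled Gaussian matrices reach the information-theoretic rate [8]. The counterpart in [9] uses Gabor coefficients in place of point samples, and its evidence is numerical.

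For uniformly random point samples, $\ell_1$ minimization recovers an arbitrary sparse spectrum, but the guarantees contain logarithmic factors [10], [11]. Such factors also appear in the algorithms for block-sparse and multi-band spectra that choose their own sampling times [12], [13]. To our knowledge, no polynomial-time method has been proved to recover each multi-band signal from uniformly random samples at a ratio close to one.

We give such a method. Suppose there are $K$ bands and $\lambda\ge(1+\varepsilon)|S|$. Let the observation window contain $m$ samples on average, and let $N$ be of the order of its Nyquist sample count. Our main result, Theorem 4, recovers the signal in at most $80K/\varepsilon$ thresholding steps and $O(KNm^2/\varepsilon)$ operations. The Nyquist rate does not enter the sampling rate. It enters only the minimum window length, through $\log\log N$. The guarantee holds with high probability for each fixed signal, so it is consistent with [5].

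The method is not the IMAT recursion, although it keeps the idea of [1] of enlarging the support without false alarms. Several other ingredients are borrowed:

- A power spectrum can be estimated from Poisson samples of any rate [14].
- We use many tapers [15] and whiten the residuals as in rank-aware pursuit [16].
- We finish by dividing out a taper, as in Welch–Berlekamp decoding [17].
- Our signed weights are Good–Toulmin extrapolation weights [18], smoothed as in [19], [20].

The main new steps are a tail bound for the noise gain near the Landau rate, and the combination of these weights with Nazarov's inequality [21] to cancel the bias caused by clipping.

Section II establishes the properties of random sampling that we need. Section III presents the algorithm and the main theorem. Section IV treats the cost and the choice of parameters, Section V shows that the rate is optimal, and Section VI concludes. Three short lemmas are proved in the Appendix.

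## II. Theory of Random Sampling

The sampling times form a Poisson process of intensity $\lambda$. Given their number, the times in a window are thus independent and uniform, as in [1].

Fix $0<\varepsilon\le1$, a bound $K$ on the number of bands, a bound $W>0$ on the highest frequency, and a window length $L$ for which $m=\lambda L$ is an integer. Put
$$\delta=\varepsilon/40,\qquad N=m+\lceil WL\rceil,\qquad d=\lfloor\delta m/K\rfloor .$$
We assume that an integer $\ell$ has been chosen with
$$\ell\ge K\delta^{-1}\log N,\qquad \log m\ge C\varepsilon^{-2}\log^2\ell, \tag{1}$$
where $C$ is a sufficiently large absolute constant.

Two consequences are used without comment. First, $\ell\ge40\log m$ exceeds any prescribed absolute constant. Second, each quantity of size $\exp(O(\delta^{-2}\log^2\ell))$ that appears below is at most $m^{1/10}$. Set
$$n=\lceil m/\ell^3\rceil,\qquad \zeta=m/\ell^6,\qquad w=\ell^8/m .$$
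Then $d\ge\delta m/(2K)\ge2m/\ell\ge\ell^2n$.

We first work on $\mathbb T=\mathbb R/\mathbb Z$, and write $e(t)=e^{2\pi it}$. For a finite set $\Gamma\subset\mathbb Z$, let $V(\Gamma)$ be the space of trigonometric polynomials with frequencies in $\Gamma$. In frequency sets on $\mathbb T$, intervals mean intervals of integers. We write $\|h\|$ for the $L^2(\mathbb T)$ norm, and $\|h\|_\Lambda^2=\sum_{p\in\Lambda}|h(p)|^2$. By Bessel's inequality,
$$\sum_j|\chi_j(t)|^2\le|\Gamma|\quad\text{for orthonormal }\chi_j\in V(\Gamma). \tag{2}$$

**The periodic model.** The unknown signal is $f\in V(J)$. Here $J\subset[-N,N]$ is a nonempty union of at most $K$ intervals, with $|J|\le(1-17\delta)m$. A fixed Borel function $y$ with $|y-f|\le\sigma$, where $\sigma>0$, is observed on a Poisson process of intensity $m$. Independent random labels split this process into independent Poisson processes: $\Lambda_0$ of intensity $m_0=(1-3\delta)m$, and $\Lambda_1,\Lambda_2,\Lambda_3$ of intensity $\delta m$ each.

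A *cell* is a frequency interval $[id,(i+1)d-1]$ with $i\in\mathbb Z$. Let $\Omega$ be the union of the cells that meet $J+[-d,d]$, and let $\Omega^+=\Omega+[0,d]$. The set $\Omega\subset[-2N,2N]$ consists of at most $K$ intervals, and
$$|\Omega^+|\le|J|+5Kd\le(1-12\delta)m\le(1-8\delta)m_0. \tag{3}$$
In particular, $\Omega$ contains at most $m/d\le2K/\delta\le\ell$ cells.

*Lemma 1:* With probability at least $1-m^{-30}$, there are at most $2m$ samples and
$$\|h\|_{\Lambda_0}^2\le\ell m\|h\|^2\quad\text{for all }h\in V(\Omega^+). \tag{4}$$

By modulation, (4) then also holds on the space of *tapers* $G=V([0,n-1])$.

The reverse inequality is harder, because random samples leave gaps. Define the noise gain at time $t$ by
$$\kappa(t;\Gamma,\Lambda)=\sup\{|h(t)|^2:\ h\in V(\Gamma),\ \|h\|_\Lambda\le1\}\in[0,\infty],$$
and put $\kappa(t)=\kappa(t;\Omega,\Lambda_0)$. The proof of the next theorem ends with a dimension count in the manner of Landau [2].

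*Theorem 1:* For every $t$ and every integer $0\le j\le\ell^2$,
$$\Pr\{\kappa(t)>\ell^{11j}\}\le e^{-4\delta j}+m^{-14}.$$

*Proof:* Let $\Omega_i=\Omega+[0,in]$, so that $\Omega_i\subset\Omega^+$ for $i\le\ell^2$. By rotation invariance, $q_i(s)=\Pr\{\kappa(t;\Omega_i,\Lambda_0)>s\}$ does not depend on $t$. We show that, for $s\ge1$ and $i<\ell^2$,
$$q_i(\ell^{11}s)\le(1-4\delta)\,q_{i+1}(s)+4m^{-15}. \tag{5}$$
Applying this $j$ times gives the theorem.

Consider the sets
$$P=\{p\in\Lambda_0:\kappa(p;\Omega_i,\Lambda_0\setminus\{p\})>\ell^{11}s\},\qquad E=\{t:\kappa(t;\Omega_{i+1},\Lambda_0)>s\}.$$
Mecke's formula for the Poisson process gives $\mathbb E|P|=m_0\,q_i(\ell^{11}s)$. Fubini's theorem gives $\mathbb E|E|=q_{i+1}(s)$. We compare $|P|$ and $|E|$ on the event (4).

For $p\in P$, choose $h_p\in V(\Omega_i)$ with $h_p(p)=1$ and $\|h_p\|^2_{\Lambda_0\setminus\{p\}}\le\ell^{-11}/s$. Put
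$$F_p(t)=h_p(t)\,\frac1n\sum_{\nu=0}^{n-1}e(\nu(t-p))=\frac{h_p(t)\,[1-e(n(t-p))]}{n\,[1-e(t-p)]}.$$
Then $F_p\in V(\Omega_{i+1})$, $F_p(p)=1$ and $|F_p|\le|h_p|$.

The numerator lies in $V(\Omega_{i+1})$ and vanishes at $p$. Its squared norm on all of $\Lambda_0$ is therefore at most $4\ell^{-11}/s$. Since $|1-e(t-p)|\ge4\operatorname{dist}(t,p)$, we get
$$|F_p(t)|^2\le\frac{\ell^{-11}}{4n^2\operatorname{dist}(t,p)^2}\qquad(t\notin E).$$
Let $E'$ be the union of $E$ and the arcs of radius $\delta/m$ around the points of $P$. Then
$$|E'|\le|E|+\frac{2\delta|P|}m,\qquad \ell m\int_{\mathbb T\setminus E'}|F_p|^2\le\frac{\ell^{-10}m^2}{2n^2\delta}\le\frac1{2\ell^3}.$$

For $a\in\mathbb C^P$, write $F_a=\sum_pa_pF_p$. The nonnegative quadratic form
$$\Phi(a)=\sum_{p\in P}|F_a(p)-a_p|^2+\ell m\int_{\mathbb T\setminus E'}|F_a|^2$$
has trace at most $\ell^{-3}|P|\le\delta^2|P|/4$. Hence $\Phi(a)\le\delta|a|^2/4$ on a subspace of dimension at least $(1-\delta)|P|$.

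On this subspace $\|F_a\|_{\Lambda_0}\ge|a|/2$, so (4) gives $\ell m\|F_a\|^2\ge|a|^2/4$. Thus $a\mapsto F_a$ is injective there, and $F_a$ has at most a fraction $\delta$ of its energy outside $E'$. Take an orthonormal basis of the image and integrate (2) over $E'$. With (3), this gives
$$(1-\delta)^2|P|\le|\Omega^+|\,|E'|\le(1-8\delta)m_0|E|+2\delta|P|.$$
Since $1-8\delta\le(1-4\delta)^2$, it follows that $|P|\le(1-4\delta)m_0|E|$.

By the Cauchy–Schwarz inequality, the complement of the event (4) contributes at most $2m^{-14}$ to $\mathbb E|P|$. Taking expectations and dividing by $m_0$ proves (5). ∎

Define the level
$$A=\ell^{\,11\lceil5\delta^{-1}\log\ell\rceil}.$$
Then $A\ge\ell^{100}$ and $\log A=O(\delta^{-1}\log^2\ell)$. We claim that, with probability at least $1-3\ell^{-6}$, the conclusion of Lemma 1 holds together with
$$|\{t:\kappa(t)>A\}|\le\ell^{-14},\qquad \sup_t\kappa(t)\le e^{\ell^2}. \tag{6}$$

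By Theorem 1, the first set has mean measure at most $2\ell^{-20}$, so Markov's inequality applies. For the second bound, take $j=\ell$ in Theorem 1. Except with probability $4m^{-3}$, the set $\{\kappa>\ell^{11\ell}\}$ has measure at most $1/(2m)$. By (2), it then carries at most half of the energy of any $h\in V(\Omega)$. Hence $\|h\|^2\le2\ell^{11\ell}\|h\|_{\Lambda_0}^2$, and $\kappa\le2m\ell^{11\ell}\le e^{\ell^2}$.

The tail in Theorem 1 is too heavy to control the variance of a periodogram. We will therefore clip large values. Clipping creates false frequencies, and two tools serve to remove them.

The first is Nazarov's inequality [21]. There is an absolute constant $C_0\ge1$ such that, for sets $E,\Sigma\subset\mathbb R$ of finite measure and $h\in L^2(\mathbb R)$ with spectrum in $\Sigma$,
$$\int_{\mathbb R}|h|^2\le C_0e^{C_0|E||\Sigma|}\int_{\mathbb R\setminus E}|h|^2. \tag{7}$$
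Summing over coordinates extends it to vector-valued $h$. It says that a tall peak must also be wide.

The second is a signed weight. Let $D=2C_0/\delta$ and $R=\lceil8D\log A\rceil=O(\delta^{-2}\log^2\ell)$, and put
$$\varphi(j)=\frac{(-1)^j}{D}\sum_{i=0}^{R-1}\Big(1-\frac1D\Big)^i\binom ij,\qquad j=0,1,2,\dots$$

*Lemma 2:* We have $|\varphi|\le2^R$. If $H$ is a Poisson variable with mean $\mu\ge0$, then $|\mathbb E\varphi(H)-e^{-D\mu}|\le A^{-8}$.

On average, $\varphi$ thus imitates the event that a sampling process $D$ times as dense misses a given set.

## III. The Proposed Recovery Method

The algorithm fits the tapered samples on $\Lambda_0$ with the frequencies found so far. It uses the remaining samples to look for new frequencies in the residual.

Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\psi(t)=\operatorname{sinc}(t/w)^{2\ell^2}$. The spectrum of $\psi$ lies in $[-\zeta,\zeta]$. Also $0\le\psi\le1$, and $\psi\ge1/2$ on $[0,1/m]$. For $b=0,\dots,m-1$, let $I_b=[b/m-w,\,b/m+w]$, which we also regard as an arc of $\mathbb T$.

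Given a function $v:\mathbb T\to\mathbb C^k$, put $v_b(t)=v(t)\psi(t-b/m)$ on $I_b$. For $\omega\in\mathbb Z$, define
$$H_b=\#\{p\in\Lambda_1\cap I_b:|v_b(p)|>A\},$$
$$X_b^{(i)}(\omega)=\frac1\delta\sum_{p\in\Lambda_i\cap I_b}v_b(p)\,\mathbf 1\{|v_b(p)|\le A^3\}\,e(-\omega p),\qquad i=2,3,$$
$$Y_b(\omega)=\varphi(H_b)\operatorname{Re}\langle X_b^{(2)}(\omega),X_b^{(3)}(\omega)\rangle,\qquad Z(\omega)=\frac1m\sum_bY_b(\omega). \tag{8}$$
Only the values of $v$ at the sampling times are needed.

---

**Algorithm 1: Thresholding of the whitened residual**

**Input:** The samples of $y$, the noise bound $\sigma$, and the parameters of Section II.

**Output:** An estimate $\hat f$ of $f$.

1. Set $T=\emptyset$ and $\tau=\ell^{13}\sigma\sqrt m$.
2. For $g\in G$, let $h_g\in V(T)$ be the least-norm minimizer of $\|gy-h\|_{\Lambda_0}$. Form the linear map $M:G\to\mathbb C^{\Lambda_0}$ given by $Mg=(gy-h_g)|_{\Lambda_0}$.
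3. Let $k$ be the number of singular values of $M$ that exceed $\tau$. If $k<m/\ell^4$, go to line 6.
4. Divide the corresponding right singular vectors by their singular values to get $g_1,\dots,g_k$. Compute (8) for $v=(g_jy-h_{g_j})_{j\le k}$.
5. Select the integers $|\omega|\le2N$ with $\operatorname{dist}(\omega,T)>\zeta$ and $Z(\omega)>\ell^{-6}$. If there are none, abort. Otherwise add their cells to $T$ and return to line 2.
6. Let $\gamma_1,\dots,\gamma_{n-k}$ be the remaining orthonormal right singular vectors, including those in the kernel. Put $c(t)=\sum_j|\gamma_j(t)|^2$.
7. Where $c(t)\ge n/2$, return $\hat f(t)=c(t)^{-1}\sum_j\overline{\gamma_j(t)}\,h_{\gamma_j}(t)$.
8. Elsewhere return $\hat f(t)=f_1(t)$, where $f_1\in V([-N,N])$ minimizes $\|\gamma_1f_1-h_{\gamma_1}\|$.

---

Singular vectors are chosen by a fixed rule. The rescaling in line 4 adapts the threshold to the size of the residual.

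The next theorem plays the role of Theorem 3 in [1]. It holds for all admissible $T$ at once, which allows the same samples to be used in every iteration.

*Theorem 2:* Fix $\Lambda_0$ satisfying (4) and (6). With probability at least $1-1/m$ over $\Lambda_1,\Lambda_2,\Lambda_3$, the following holds for every union of cells $T\subset\Omega$ for which $k\ge m/\ell^4$: the set selected in line 5 is nonempty and is contained in $\Omega$.

*Proof:* Fix such a $T$. The function $v$ is then deterministic. We estimate $\mathbb EZ(\omega)$ in four steps and the fluctuations in a fifth.

*1) The residual.* Let $r=(g_jf-h_{g_j})_{j\le k}$. Its frequencies lie in $T\cup(J+[0,n])\subset\Omega$. For $a\in\mathbb C^k$, write $g_a=\sum a_jg_j$. Then $|Mg_a|=|a|$ and $\|g_a\|\le|a|/\tau$. By (2) and (4),
$$|v-r|\le\sigma\sqrt n/\tau\le\ell^{-13},\qquad \|g_a(y-f)\|_{\Lambda_0}\le|a|/2. \tag{9}$$
Hence $\|\sum a_jr_j\|_{\Lambda_0}\le2|a|$ for every $a$, which gives
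$$|r(t)|^2\le4\kappa(t). \tag{10}$$

Extend $r$ periodically, and define on the real line
$$r_b(t)=r(t)\psi(t-b/m),\qquad \hat r_b(\omega)=m\int_{\mathbb R}r_b(t)e(-\omega t)\,dt .$$
The spectrum of $r_b$ lies within distance $\zeta$ of that of $r$. Its measure is therefore at most $|\Omega|+2K\zeta\le m$. For $t\notin I_b$, (6) and (10) give
$$|r_b(t)|\le2e^{\ell^2/2}\Big(\frac{w}{\pi|t-b/m|}\Big)^{2\ell^2}\le\frac{e^{-\ell^2}w^2}{|t-b/m|^2}.$$
The $L^1$ and $L^2$ norms of $r_b$ outside $I_b$ are thus at most $m^{-10}$.

*2) The effect of clipping.* Let $E_b=\{t\in I_b:|v_b(t)|>A\}$. On $I_b\setminus E_b$ we have $|r_b|\le A+1$. The bound on the spectral measure gives $\sup|r_b|^2\le m\int|r_b|^2$. Applying (7) and then (9), we obtain
$$\sup_{I_b}|v_b|^2\le\ell^9A^2e^{C_0m|E_b|}. \tag{11}$$

Put $\vartheta_b=e^{-2C_0m|E_b|}$. The variable $H_b$ is Poisson with mean $\delta m|E_b|$, so $|\mathbb E\varphi(H_b)-\vartheta_b|\le A^{-8}$ by Lemma 2. The variables $H_b$, $X_b^{(2)}$ and $X_b^{(3)}$ are independent. The last two have the common mean
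$$\bar X_b(\omega)=m\int_{I_b}v_b(t)\,\mathbf 1\{|v_b(t)|\le A^3\}\,e(-\omega t)\,dt,$$
whose norm is at most $2\ell^8A^3$. Therefore
$$\big|\mathbb EY_b(\omega)-\vartheta_b|\bar X_b(\omega)|^2\big|\le4\ell^{16}A^{-2}\le\ell^{-8}. \tag{12}$$

There are now two cases. If $\sup|v_b|>A^3$, then (11) gives $\vartheta_b\le\ell^{18}A^{-8}$, and so
$$\vartheta_b|\bar X_b(\omega)|^2\le4\ell^{34}A^{-2}\le\ell^{-8}. \tag{13}$$
Otherwise nothing is clipped on $I_b$, and step 1 gives
$$|\bar X_b(\omega)-\hat r_b(\omega)|\le2\ell^{-5}+m^{-9}\le\ell^{-4}. \tag{14}$$

*3) Frequencies outside $\Omega$.* Suppose that $\omega\notin\Omega$ and $\operatorname{dist}(\omega,T)>\zeta$. Since $n+\zeta\le d$, the distance from $\omega$ to the spectrum of $r$ exceeds $\zeta$. Hence $\hat r_b(\omega)=0$ for all $b$. By (12)–(14),
$$|\mathbb EZ(\omega)|\le2\ell^{-8}. \tag{15}$$

*4) A frequency above the threshold.* Call $b$ *quiet* if $m|E_b|\le1/(4C_0)$. For quiet $b$ we have $\vartheta_b\ge1/2$, and (11) shows that (14) applies.

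By (9) and (10), $E_b\subset\{\kappa>A\}$. Each point lies in at most $3\ell^8$ of the arcs $I_b$. By (6), the number of indices that are not quiet is at most $12C_0m\ell^{-6}\le k/4$.

Let $u_a$ be the part of $g_af$ with frequencies outside $T$. The least-squares property of $h_{g_a}$ and (9) give
$$|a|=|Mg_a|\le\|u_a\|_{\Lambda_0}+|a|/2.$$
Hence, by (4),
$$\|u_a\|^2\ge|a|^2/(4\ell m). \tag{16}$$

At most $4\zeta\ell\le k/2$ integers outside $T$ lie within distance $2\zeta$ of $T$. Let $\mathcal A\subset\mathbb C^k$ be the subspace on which the coefficients of $u_a$ at these integers vanish. Then $\dim\mathcal A\ge k/2$.

Put $\Omega_T=\{\omega\in\Omega:\operatorname{dist}(\omega,T)>\zeta\}$, and let $a\in\mathcal A$. The polynomial $\sum a_jr_j$ is the sum of $u_a$ and an element of $V(T)$. After multiplication by $\psi(t-b/m)$, the transform of the second term vanishes on $\Omega_T$. The transform of the first vanishes at all other integers. We apply Parseval's identity to the periodization of $u_a(t)\psi(t-b/m)$. Since $\psi\ge0$, and $\psi\ge1/2$ on $[0,1/m]$, this gives
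$$\sum_{\omega\in\Omega_T}\Big|\sum_ja_j\hat r_b(\omega)_j\Big|^2\ge\frac{m^2}4\int_{b/m}^{(b+1)/m}|u_a|^2. \tag{17}$$

By the singular value decomposition, $\mathcal A$ has an orthonormal basis whose images $u_a$ are orthogonal. Normalize these images to get orthonormal $\chi_i\in V(\Omega)$. By (2), the integral of $\sum|\chi_i|^2$ over an interval of length $1/m$ is at most $1$. Its integral over the intervals $[b/m,(b+1)/m]$ with quiet $b$ is therefore at least $k/2-k/4$.

Sum (17) over this basis and over the quiet $b$, and use (16). The result is
$$\sum_{\omega\in\Omega_T}\frac1m\sum_{b\text{ quiet}}|\hat r_b(\omega)|^2\ge\frac m4\cdot\frac1{4\ell m}\cdot\frac k4\ge\frac m{64\ell^5}.$$
Since $|\Omega_T|\le m$, some $\omega_T\in\Omega_T$ contributes at least $1/(64\ell^5)$. For quiet $b$, (14) gives $|\bar X_b|^2\ge|\hat r_b|^2/2-\ell^{-8}$. The terms $\vartheta_b|\bar X_b|^2$ for the other $b$ are nonnegative. Hence, by (12),
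$$\mathbb EZ(\omega_T)\ge\frac1{256\ell^5}-2\ell^{-8}\ge2\ell^{-6}. \tag{18}$$

*5) Fluctuations.* Let $Q_b$ be the number of points of $\Lambda_2\cup\Lambda_3$ in $I_b$. It is Poisson with mean at most $\ell^8$, so
$$\mathbb E[Q_b^2;\,Q_b>\ell^9]\le e^{-\ell^9}\,\mathbb Ee^{2Q_b}\le e^{7\ell^8-\ell^9}\le m^{-40}.$$
Also $|Y_b|\le2^RA^6\delta^{-2}Q_b^2$. The truncated variables $Y_b'=Y_b\mathbf 1\{Q_b\le\ell^9\}$ therefore satisfy
$$|Y_b'|\le m^{1/10},\qquad|\mathbb EY_b'-\mathbb EY_b|\le m^{-39}.$$
Except with probability $m^{-39}$, all $Q_b$ are at most $\ell^9$. In that case $Y_b'=Y_b$ for all $b$, $\omega$ and $T$.

Each arc $I_b$ meets at most $4\ell^8$ others. The indices can thus be split into at most $\ell^9$ classes of pairwise disjoint arcs. Within a class, the $Y_b'$ are independent. By Hoeffding's inequality, their sum deviates from its mean by more than $m^{4/5}$ with probability at most $2\exp(-m^{2/5}/2)$.

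There are at most $\ell^9\,2^\ell(4N+1)\le e^{2\ell}$ choices of a class, a set $T$ and a frequency $\omega$. With probability at least $1-1/m$, we therefore have
$$|Z(\omega)-\mathbb EZ(\omega)|\le\ell^9m^{-1/5}+m^{-39}\le\ell^{-8}$$
for all $T$ and $\omega$. By (15), no frequency outside $\Omega$ is selected. By (18), $\omega_T$ is selected. ∎

The last line of the algorithm divides by a taper. The following lemma bounds the loss.

*Lemma 3:* For $g\in G$ and $u\in V([-N,N])$, we have $\|gu\|\ge(8N)^{-n}\|g\|\,\|u\|$.

*Theorem 3:* In the periodic model, with probability at least $1-\ell^{-5}$, Algorithm 1 returns an estimate after at most $80K/\varepsilon$ thresholding steps. This estimate satisfies $|\hat f-f|\le e^{d/\ell}\sigma$ everywhere, and $|\hat f-f|\le A\sigma$ outside a set of measure at most $3/\ell$.

*Proof:* The conclusions of Lemma 1, (6) and Theorem 2 hold together except with probability $3\ell^{-6}+1/m\le\ell^{-5}$. By induction, $T$ stays inside $\Omega$ and gains a cell at every thresholding step. Line 6 is therefore reached within $2K/\delta=80K/\varepsilon$ steps.

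For $g$ in the span of the $\gamma_j$, we have $gf-h_g\in V(\Omega)$ and
$$\|gf-h_g\|_{\Lambda_0}\le(\tau+\sigma\sqrt{\ell m})\|g\|\le2\tau\|g\|. \tag{19}$$

Suppose that $c(t)\ge n/2$, and take $g=\sum_j\overline{\gamma_j(t)}\gamma_j$. Then $g(t)=\|g\|^2=c(t)$, and (19) gives
$$|f(t)-\hat f(t)|=\frac{|(gf-h_g)(t)|}{c(t)}\le2\tau\sqrt{\frac{\kappa(t)}{c(t)}}\le\ell^{15}\sigma\sqrt{\kappa(t)}.$$
By (6), this is at most $e^{d/\ell}\sigma$. It is at most $A\sigma$ when $\kappa(t)\le A$.

The function $n-c$ is nonnegative and has integral $k<n/\ell$. Hence $|\{c<n/2\}|\le2/\ell$. Together with (6), this proves the bound outside the exceptional set.

It remains to treat line 8. By (19) and (6), $\|\gamma_1f-h_{\gamma_1}\|\le2\tau e^{\ell^2/2}$. The minimality of $f_1$ then gives $\|\gamma_1(f_1-f)\|\le4\tau e^{\ell^2/2}$. By Lemma 3 and (2),
$$\sup|f_1-f|\le\sqrt{2N+1}\,(8N)^n\,4\tau e^{\ell^2/2}\le e^{d/\ell}\sigma .$$
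The last inequality holds because $n\log(8N)\le d/(20\ell)$, the other factors multiplying $\sigma$ are $e^{O(\ell^2)}$, and $d/\ell\ge m/\ell^2$. ∎

We now return to the real line. The spectrum of a bounded function means the support of its distributional Fourier transform.

*Theorem 4:* Let $x:\mathbb R\to\mathbb C$ be continuous, with $|x|\le1$. Suppose that its spectrum lies in an unknown union $S\subset[-W,W]$ of at most $K$ closed intervals, and that
$$\lambda\ge(1+\varepsilon)|S|.$$
Let $\eta$ be a fixed Borel function with $|\eta|\le\sigma_0$. Observe $x+\eta$ on a Poisson process of intensity $\lambda$ in $[-L/2,L/2]$. Assume (1), and put $\sigma=\sigma_0+e^{-d/5}$, where $d=\lfloor\varepsilon\lambda L/(40K)\rfloor$.

With probability at least $1-\ell^{-5}$, Algorithm 1, applied to the windowed samples (20), produces an estimate $\hat x$ with the following properties:

1. $|\hat x-x|\le2e^{d/\ell}\sigma$ on $[-L/4,L/4]$. Without noise, the error is at most $2e^{-d/6}$.
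2. $|\hat x-x|\le2A\sigma=\ell^{O(\varepsilon^{-1}\log\ell)}\sigma$ on this interval, outside a set of measure at most $3L/\ell$.
3. It is computed in at most $80K/\varepsilon$ thresholding steps and $O(KNm^2/\varepsilon)$ operations.

*Proof:* We may assume that $S$ is nonempty. Let $\nu=\lfloor d/16\rfloor$, and let $\beta$ be the multiple of $\operatorname{sinc}(16t)^{2\nu}$ with integral one. Its transform is bounded by one and supported in $[-16\nu,16\nu]$, so $\beta(0)\le32\nu$. Consequently,
$$\theta:=\int_{|t|\ge1/8}\beta\le64\nu\int_{1/8}^\infty(16\pi t)^{-2\nu}dt\le8(2\pi)^{-2\nu}\le e^{-d/5}.$$

The window $\Psi=\mathbf 1_{[-3/8,3/8]}*\beta$ has spectrum in $[-d,d]$ and takes values in $[0,1]$. Moreover,
$$1-\Psi(t)\le\theta\quad(|t|\le\tfrac14),\qquad \sum_{j\ne0}\Psi(t+j)\le\theta\quad(|t|\le\tfrac12).$$
Indeed, each left side is an integral of $\beta$ over a subset of $\{|u|\ge1/8\}$.

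For $-1/2\le t<1/2$, set
$$y(t)=(x+\eta)(Lt)\,\Psi(t),\qquad f(t)=\sum_{j\in\mathbb Z}x(L(t+j))\,\Psi(t+j). \tag{20}$$
Then $|y-f|\le\sigma$, and $y$ is known on a Poisson process of intensity $m$.

The integrable function $x(Lt)\Psi(t)$ has spectrum in $LS+[-d,d]$. Its periodization $f$ thus belongs to $V(J)$, where $J$ is the set of integers in $LS+[-d,d]$. This set lies in $[-N,N]$ and consists of at most $K$ intervals. Since $L|S|\le m/(1+\varepsilon)\le(1-20\delta)m$, we have
$$|J|\le L|S|+K(2d+1)\le(1-17\delta)m.$$

Theorem 3 therefore applies. Put $\hat x(Lt)=\hat f(t)$. For $|t|\le1/4$ we have $|f(t)-x(Lt)|\le2\theta\le2\sigma$, which gives both error bounds. The operations are counted in Section IV.A. ∎

## IV. Implementation

### A. The Cost of the Algorithm

We count exact arithmetic operations and evaluations of elementary functions. As usual, a singular value decomposition of order $m$ is charged $O(m^3)$ operations.

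On the event used above, there are at most $2m$ samples, $|T|\le m$, and all $Q_b\le\ell^9$. The fit, the decomposition and the evaluation of $v$ at the samples cost $O(m^3)$ per step.

Expanding (8) writes $Z(\omega)$ as the real part of a sum of at most $m\ell^{18}\le m^2$ exponentials in $\omega$. Each coefficient is computed once, in $O(m)$ operations. Evaluating the sum at all $4N+1$ frequencies costs $O(Nm^2)$.

The normal equations in line 8 form a banded system of order $2N+1$ and bandwidth $O(n)$. They are solved in $O(Nn^2)$ operations. Since $N\ge m$, the total is $O(KNm^2/\varepsilon)$. Each value of $\hat x$ then costs $O(N+m^2)$.

### B. Recovery without Prior Parameters

The bounds $K$, $W$ and $\varepsilon$ can be dispensed with by lengthening the window.

*Corollary 1:* There is a sequence of polynomial-time estimators $\hat x_i$, depending only on $\lambda$, with the following property. Let $x$ be any bounded continuous signal whose spectrum is compact and has measure less than $\lambda$. From noiseless samples, almost surely, for all large $i$,
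$$\sup_{|t|\le m/(4\lambda)}|\hat x_i(t)-x(t)|\le\exp(-m/\log^2m),\qquad m=2^i.$$
If $x$ has finite energy, these estimates, extended by zero, converge to $x$ in $L^2(\mathbb R)$.

*Proof:* Apply Theorem 4 to $x/i$ with
$$m=2^i,\quad K=i,\quad W=i\lambda,\quad\varepsilon=i^{-1/4},\quad\ell=i^3,\quad\sigma_0=0,$$
and multiply the estimate by $i$. Return zero if (1) fails, or if the run aborts or exceeds its operation bound.

The spectrum is covered by finitely many closed intervals of total length less than $\lambda$. All hypotheses therefore hold for large $i$. The failure probabilities $i^{-15}$ are summable, and the error bound $2ie^{-d/6}$ is eventually below $\exp(-m/\log^2m)$. The Borel–Cantelli lemma gives the first claim. The second follows because the energy of $x$ outside the interval tends to zero. ∎

## V. Optimality of the Rate

The following consequence of classical results shows that the ratio one cannot be lowered, even for a single known band.

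*Proposition 1:* Let $S$ be a bounded interval with $|S|>\lambda$. For every measurable reconstruction rule that uses the Poisson samples on all of $\mathbb R$, some finite-energy signal with spectrum in $S$ is recovered with probability zero.

*Proof:* The Beurling–Malliavin theorem [24] implies the following. If the signed counting function $n_\Lambda$ of a real sequence satisfies
$$\int_{\mathbb R}\frac{|n_\Lambda(t)-\lambda t|}{1+t^2}\,dt<\infty,$$
then every interval longer than $\lambda$ contains the spectrum of a nonzero $L^2$ function that vanishes on the sequence. A Poisson process satisfies this condition almost surely. Apply the theorem to a slightly shorter interval inside $S$, and multiply by a Schwartz function with narrow spectrum. This gives a nonzero Schwartz function $h$, with spectrum in $S$, that vanishes at all sampling times.

Draw $x=\sum_{j\in\mathbb Z}(1+|j|)^{-1}\xi_js_j$. Here the $s_j$ form the Shannon orthonormal basis for $S$, and the $\xi_j$ are independent standard complex Gaussians. The coefficients of $h$ decay rapidly. By the Cameron–Martin theorem, translation by a multiple of $h$ therefore preserves the null sets of this law.

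For fixed sampling times, the translates of the set of correctly recovered signals by distinct multiples of $h$ are disjoint. There are uncountably many of them, so that set is null. Fubini's theorem completes the proof. ∎

## VI. Conclusion

The oversampling ratio needed for blind recovery from random samples is one, in place of the $1+\alpha^2$ of [1], and a polynomial-time thresholding method approaches it. No assumption is made on the relative amplitudes, the phases or the separation of the bands.

The result is theoretical, and we have run no simulations. The constants are very large, and the minimum window in (1) is quasi-polynomial in $K$. The moderate noise gain holds only outside a small exceptional set of times. We do not know whether a window polynomial in $K$ suffices, or whether the original IMAT recursion reaches the same rate.

## Appendix

*Proof of Lemma 1:* The number of samples exceeds $2m$ with probability at most $e^{-m/3}$.

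We use the matrix Chernoff inequality [22, Theorem 1.1]. Consider independent positive semidefinite matrices of order at most $m$ and norm at most $m$, whose expected sum has norm $\mu$. For $s\ge\mu$, the norm of the sum exceeds $s$ with probability at most $m(e\mu/s)^{s/m}$.

Condition on the value of $|\Lambda_0|\le2m$. Apply the inequality to the rank-one matrices $(e((j-j')p))_{j,j'\in\Omega^+}$, $p\in\Lambda_0$. Each has norm $|\Omega^+|\le m$, and its mean is the identity. With $s=\ell m$, the failure probability is at most $m(2e/\ell)^\ell\le m^{-39}$. ∎

*Proof of Lemma 2:* The bound on $|\varphi|$ follows from $\binom ij\le2^i$. The Laguerre polynomials $L_i(\mu)=\sum_j\binom ij(-\mu)^j/j!$ satisfy
$$\sum_{i\ge0}z^iL_i(\mu)=\frac{e^{-\mu z/(1-z)}}{1-z},\qquad |L_i(\mu)|\le e^{\mu/2}$$
for $|z|<1$ and $\mu\ge0$ [23]. With $z=1-1/D$,
$$\mathbb E\varphi(H)=e^{-\mu}(1-z)\sum_{i<R}z^iL_i(\mu).$$
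Extending the sum to all $i$ gives $e^{-D\mu}$. The added terms contribute at most $z^R\le e^{-R/D}\le A^{-8}$ in modulus. ∎

*Proof of Lemma 3:* Let $p$ be an algebraic polynomial in $z=e(t)$ of degree less than $4N$, and let $s=(z-z_0)p$. If $|z_0|\le1$, the coefficients satisfy
$$p_j=\sum_{i=0}^{4N-1}z_0^i\,s_{j+1+i}\qquad(j\ge0),$$
so $\|p\|\le4N\|s\|$. If $|z_0|>1$, use the identity $|z-z_0|=|z_0|\,|z-1/\bar z_0|$ on the unit circle. In both cases,
$$\|(z-z_0)p\|\ge\frac{\max(1,|z_0|)}{4N}\|p\|\ge\frac{1+|z_0|}{8N}\|p\|.$$

Factor $g=g_0\prod_i(z-z_i)$, with fewer than $n$ factors. Apply the inequality to one factor at a time, starting from $p=z^Nu$. All degrees stay below $2N+n<4N$. Finally, $\|g\|\le|g_0|\prod_i(1+|z_i|)$. ∎
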